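# Global Convergence of Factor Group-Sparse Regularization for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor group-sparse regularization (FGSR) completes a matrix by fitting two wide factors and penalizing their columns, so that the unneeded ones vanish. Fan, Ding, Chen and Udell, who introduced it, observed that proximal alternating linearized minimization (PALM) appears to reach the global optimum of this nonconvex, nonsmooth problem, and left the proof open. We give a proof. From $n\cdot\mathrm{poly}(\mu,r,\kappa,\log n)$ noisy entries of a $\mu$-incoherent $n\times n$ matrix of rank $r$ and condition number $\kappa$, PALM with a Gaussian start converges to a global minimizer with high probability. After finitely many iterations, exactly $r$ columns remain. The algorithm is not given the rank, and uses no spectral initialization, sample splitting, injected noise or incoherence penalty. The factors may have more parameters than there are observations. The proof combines a landscape theorem, valid for every width, with a volume argument in which overparameterization makes unsuccessful starts rare.

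## 1 Introduction

The rank of a partially observed matrix is seldom known. In practice one chooses factors that are much too wide, starts them at random, and relies on a regularizer to remove the excess. This paper shows that this procedure works for a regularizer designed for the purpose.

**LRMC.** In low-rank matrix completion (LRMC), $M\in\mathbb R^{m\times n}$ has rank $r$, with $m\le n$. Let $Y=M+E$, where $E$ has independent $\mathcal N(0,\varsigma^2)$ entries. Each entry of $Y$ is revealed independently with probability $\rho$. Write $\Omega$ for the revealed positions, and let $\mathcal P_\Omega$ set all other entries to zero. The loss and its negative gradient are
$$\ell(X)=\frac1{2\rho}\|\mathcal P_\Omega(Y-X)\|_F^2,\qquad R(X)=\frac1\rho\mathcal P_\Omega(Y-X).$$

**Factor group-sparse regularizers.** Fix $q\in\{1,\frac12,\frac14,\dots\}$ and a width $d$. Up to a rescaling of parameters, Fan et al. [1] minimize
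$$F(A,B)=\ell(AB^T)+\frac\gamma q\sum_{j=1}^d\|a_j\|^q+\frac\lambda2\|B\|_F^2 \tag{1}$$
over $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{n\times d}$. By their Theorem 2, the minimum of $F$ over factorizations of a given $X$ is the Schatten-$p$ objective
$$\Phi(X)=\ell(X)+\frac\theta p\sum_j\sigma_j(X)^p,\qquad p=\frac{2q}{2+q},\quad \theta=\gamma^{p/q}\lambda^{p/2}. \tag{2}$$
They solve (1) by PALM [2] and recommend $d=|\Omega|/(m+n)$. They close by suggesting that their algorithms reach the global optimum often, "perhaps always", and ask for a convergence theory and the resulting sample complexity.

**Landscape results.** Giampouras et al. [3] study local minima of related factored penalties. Chen, Sun and Zhang [4] obtain column orthogonality and error bounds for a class of critical points of group-sparse models. Their convergence theorem, like that of [2], rests on the Kurdyka–Łojasiewicz property, which yields a critical point.

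The benign-landscape theorems for completion [5, 6, 7] add a penalty on large rows, and guarantee exact recovery when $d=r$. McRae and Zhang [8] treat the overparameterized factored nuclear norm under a restricted isometry property, which entry sampling lacks.

**Convergence results.** Near the truth, factored gradient methods are well understood [9, 10]. Purpose-built nonconvex algorithms now need a number of samples only linear in $r$ [11, 12], a much better dependence than ours.

Existing analyses of gradient descent from a small random start [13, 14, 15] concern unregularized losses, with an initial scale that is a negative power of $n$. That approach is unavailable here. The origin is a strict local minimizer of (1), and at near-linear sample sizes PALM deletes such a start in its first step.

**Results and contributions.**

- For every $d\ge r$, each local minimizer of (1) below an explicit level is global and has exactly $r$ nonzero columns (Theorem 1).
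- PALM from a Gaussian start passes below that level and converges to a global minimizer (Theorems 2 and 3).
- About $nd^{2(1-p)}$ observations suffice, up to polynomial factors in $\mu,r,\kappa,\log n$. For $q=1$ this is sublinear in $d$ and covers the width recommended in [1] (Corollary 1).
- With an added refactorization step, the global minimum is found in polynomial time (Theorem 4).

**Notation.** Columns of $A$ are $a_j$, rows are $A_i$, and $\|A\|_{\rm row}=\max_i\|A_i\|$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ the nuclear norm, and $\circ$ the entrywise product. The compact SVD of $M$ is $U\Sigma V^T$. Constants may depend on $q$. Proofs are deferred to the supplement.

## 2 Low local minima of FGSR are global

We collect the parameters of the problem in one number $\Lambda$, and assume throughout that
$$\max\{2,\ r,\ n/m,\ \log n,\ n\varsigma\}\le\Lambda,\qquad I\preceq\Sigma\preceq\Lambda I,\qquad \|U\|_{\rm row}^2,\ \|V\|_{\rm row}^2\le\Lambda/n .$$
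After rescaling, a $\mu$-incoherent matrix of condition number $\kappa$ satisfies this with $\Lambda=\max\{2,\kappa,\mu rn/m,\log n,n\varsigma\}$. The noise may be as large as the entries of $M$. Set
$$\delta=\Lambda^{-C_0},\qquad \epsilon=(\rho n)^{-1/2},$$
where $C_0$ is a sufficiently large constant.

**Theorem 1.** *Suppose $\rho n\ge\delta^{-4}$. There is an event $\mathcal G$, determined by $(\Omega,E)$ and of probability at least $1-n^{-10}$, on which the following holds for all $d\ge r$ and all $\gamma,\lambda>0$ with $\epsilon/\delta\le\theta\le\delta$.*

*(a) $\Phi$ has a unique minimizer $\hat X$. It has rank $r$, and $\|\hat X-M\|\le3\theta$.*

*(b) Every local minimizer of $F$ with*
$$F(A,B)\le\ell(M)+\tfrac1{10} \tag{3}$$
*is a global minimizer. It satisfies $AB^T=\hat X$ and has exactly $r$ nonzero column pairs, which are multiples of singular vectors of $\hat X$. Every global minimizer satisfies (3).*

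The sample size does not depend on $d$. For comparison with (3), omitting a singular direction of unit strength raises the expected loss by $1/2$.

Some condition like (3) is necessary. By convexity, $\ell(AB^T)\ge\ell(0)-\|R(0)\|\sum_j\|a_j\|\|b_j\|$, so the origin is a strict local minimizer of $F$. PALM maps a whole neighborhood of the origin to the origin. Thus it cannot succeed from every start.

## 3 PALM finds the global minimum

We run PALM with deletion of zero columns, as in [1]. Start with step size $\eta=\delta$ and repeat the following.

1. Halve $\eta$, if needed, until $\frac\eta\rho\sum_{l:(i,l)\in\Omega}\|B_l\|^2\le\frac12$ for all $i$. Put $\tilde A=A+\eta R(AB^T)B$ and
$$a_j\leftarrow\operatorname*{argmin}_a\ \tfrac12\|a-\tilde a_j\|^2+\tfrac{\eta\gamma}q\|a\|^q,$$
breaking ties in favor of zero.
2. Delete every pair $(a_j,b_j)$ with $a_j=0$. Deleted columns are regarded as zero.
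3. Halve $\eta$, if needed, until $\frac\eta\rho\sum_{i:(i,l)\in\Omega}\|A_i\|^2\le\frac12$ for all $l$. Put
$$B\leftarrow\big(B+\eta R(AB^T)^TA\big)/(1+\eta\lambda).$$

An iteration costs $O(d|\Omega|)$ operations and uses no SVD. For $q=1$, step 1 is group soft thresholding. For $q<1$ we solve its scalar problem exactly, whereas [1] uses reweighting.

**Theorem 2.** *In the setting of Theorem 1, for Lebesgue-almost every start, the following holds. If some iterate satisfies (3), then PALM converges to a global minimizer of $F$, and all but finitely many iterates have exactly $r$ columns.*

The main result is that a random start suffices.

**Theorem 3.** *Suppose that $\mathcal G$ holds, that $\delta^{-2}\le d\le m$, and that*
$$\gamma\le\delta^3d^{\,q/2-1},\qquad\lambda\le\delta^3,\qquad\theta\ge\epsilon/\delta. \tag{4}$$
*Draw the entries of $A$ and $B$ independently from $\mathcal N(0,\delta^2/(nd))$. With probability at least $1-2n^{-10}$, PALM satisfies (3) within $t_*=\lceil100\Lambda^2/\delta\rceil$ iterations and converges to a global minimizer of $F$. All but finitely many iterates have exactly $r$ columns.*

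The difficulty is that a random column has relative overlap about $n^{-1/2}$ with each singular vector of $M$, while the sampling error is about $\epsilon$, which can be far larger. Once the strongest direction has been fitted, this error depends on the start in a complicated way. It could in principle cancel the overlap with a weaker direction until the columns disappear.

We therefore follow sets of starts instead of individual overlaps. To leading order, the $rd$ signal coordinates interact only through an $r\times r$ residual matrix $S$. Among starts that share the same history of $S$, the iteration is nearly linear and expands volume at rate $d\operatorname{tr}S$. The iterates stay bounded, so the starts for which $\operatorname{tr}S$ remains large occupy exponentially small volume. The number of histories does not depend on $d$, so a union bound succeeds once $d$ is large. Bounding a trapped set by volume expansion is classical in dynamics [16]. Conditioning on $S$ is what makes it usable here.

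## 4 Sample complexity and running time

### 4.1 Bound on the number of observations

The first two conditions in (4) allow every $\theta\le\delta^3d^{p-1}$.

**Corollary 1.** *Parameters satisfying (4) exist whenever*
$$\rho n\ge\delta^{-8}d^{\,2(1-p)}.$$
*In particular, if $q=1$ and $\rho n\ge\delta^{-24}$, then Theorem 3 applies with $d=\lfloor|\Omega|/(m+n)\rfloor$. With $\theta=\epsilon/\delta$, the limit of PALM satisfies*
$$\|AB^T-M\|_F^2\le\Lambda^{C}\,\frac n{|\Omega|}.$$

For $q=1$, factors with $(m+n)d$ parameters can thus be optimized globally from $\Lambda^Cnd^{2/3}$ observations.

### 4.2 Bound on the number of iterations

Theorem 3 does not bound the time spent near saddles at which several columns share a direction. These saddles can be removed by *refactoring*. If $AB^T=\sum_js_ju_jv_j^T$ is a compact SVD, replace the columns by
$$a_j=(\theta s_j^p/\gamma)^{1/q}u_j,\qquad b_j=(\theta s_j^p/\lambda)^{1/2}v_j. \tag{5}$$
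This takes two QR factorizations and a $d\times d$ SVD.

**Theorem 4.** *In the setting of Theorem 3, refactor before each iteration after the first $t_*$. With the same probability, for every $\tau\in(0,1)$, we have $F-\min F\le\tau$ after $n^C\log(2/\tau)$ iterations.*

## 5 Conclusion

For noisy matrix completion, PALM solves the FGSR problem globally from a random start and reveals the rank, at a sample size nearly linear in $n$. This answers the question of [1] for that algorithm and model.

The power of $\Lambda$ in our bounds is large and has not been optimized. We do not treat ADMM, robust PCA, or the equality-constrained formulation. Random starts with $d$ close to $r$, and a polynomial time bound without refactoring, also remain open.

## References

[1] J. Fan, L. Ding, Y. Chen, M. Udell. Factor group-sparse regularization for efficient low-rank matrix recovery. NeurIPS, 2019.

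[2] J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 2014.

[3] P. Giampouras, R. Vidal, A. Rontogiannis, B. Haeffele. A novel variational form of the Schatten-$p$ quasi-norm. NeurIPS, 2020.

[4] Y. Chen, D. Sun, L. Zhang. Preprint on factorized Schatten-$q$ regularized matrix recovery. arXiv:2606.29973, 2026.

[5] R. Ge, J. Lee, T. Ma. Matrix completion has no spurious local minimum. NeurIPS, 2016.

[6] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems. ICML, 2017.

[7] J. Chen, X. Li. Model-free nonconvex matrix completion. *JMLR*, 2019.

[8] A. McRae, R. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[9] R. Sun, Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inf. Theory*, 2016.

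[10] Y. Chen, Y. Chi, J. Fan, C. Ma, Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 2020.

[11] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

[12] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

[13] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

[14] D. Kim, H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. NeurIPS, 2023.

[15] J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. COLT, 2024.

[16] R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.*, 1975.

[17] S. Bhojanapalli, P. Jain. Universal matrix completion. ICML, 2014.

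[18] C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Struct. Algorithms*, 2017.

[19] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[20] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[21] T. Ye, S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. NeurIPS, 2021.

---

# Supplement

## A Conventions and sampling estimates

We write $x\lesssim y$ if $x\le\Lambda^Cy$ for a constant $C$ that **does not depend on $C_0$**. The symbol $\tilde O(y)$ denotes a term of norm $\lesssim y$. We choose $C_0$ last, so that each quantity $\tilde O(\sqrt\delta)$ below is smaller than any required constant. A matrix is *flat* if its rows have norm $\lesssim n^{-1/2}$. We always have $\epsilon\le\delta\theta\le\delta^2$.

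Put $\Xi_{il}=\rho^{-1}\mathbf 1\{(i,l)\in\Omega\}-1$ and $\Omega_i=\{l:(i,l)\in\Omega\}$. Then
$$R(X)=M-X+\Xi\circ(M-X)+\rho^{-1}\mathcal P_\Omega E. \tag{6}$$

**Lemma 1.** *With probability at least $1-n^{-10}$ the following hold. They define $\mathcal G$.*

1. *$\|\Xi\|\lesssim n\epsilon$, $\ \|\rho^{-1}\mathcal P_\Omega E\|\lesssim\epsilon$, and $\max|Y_{il}|\lesssim1/n$.*
2. *Each row and column of $\Omega$ has at most $2\rho n$ entries, and $|\Omega|\ge\rho mn/2$.*
3. *$\|\sum_l\Xi_{il}V_l^TV_l\|\lesssim\epsilon$ for all $i$, and $\|\sum_i\Xi_{il}U_i^TU_i\|\lesssim\epsilon$ for all $l$.*
4. *$|\Omega\cap(I\times J)|\le2\rho|I||J|+C(|I|+|J|)\log n$ for all sets $I,J$.*

*Proof.* Gaussian tail bounds give $\max|E_{il}|\lesssim1/n$ and $\|E\|\lesssim n^{-1/2}\le\epsilon$. Items 1–3 then follow from the scalar and matrix Bernstein inequalities, applied conditionally on $E$, using $\rho^{-1}\mathcal P_\Omega E=E+\Xi\circ E$. For item 4, a binomial variable exceeds twice its mean by $t$ with probability at most $e^{-t}$. There are at most $n^{|I|+|J|}$ pairs of sets of given sizes. ∎

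We use four consequences. The first is from [7, 17]:
$$|\langle\Xi,(AB^T)\circ(A'B'^T)\rangle|\le\|\Xi\|\Big(\sum_i\|A_i\|^2\|A'_i\|^2\Big)^{1/2}\Big(\sum_l\|B_l\|^2\|B'_l\|^2\Big)^{1/2}. \tag{7}$$
Indeed, the entrywise product has factors with rows $A_i\otimes A_i'$ and $B_l\otimes B_l'$, which bounds its nuclear norm. Taking unit vectors for $A',B'$ gives
$$\|\Xi\circ AB^T\|\lesssim n\epsilon\,\|A\|_{\rm row}\|B\|_{\rm row}. \tag{8}$$
Integrating item 4 over the level sets of $\|A_i\|^2$ and $\|B_l\|^2$ gives
$$\rho^{-1}\|\mathcal P_\Omega(AB^T)\|_F^2\lesssim\|A\|_F^2\|B\|_F^2+n\epsilon^2\big(\|A\|_F^2\|B\|_{\rm row}^2+\|A\|_{\rm row}^2\|B\|_F^2\big). \tag{9}$$
Finally, if two of $A,B,B'$ are flat, then
$$\|\rho^{-1}\mathcal P_\Omega(AB^T)B'\|_F\lesssim\text{the Frobenius norm of the third}. \tag{10}$$
To see this, pair with a matrix $A'$ and bound the result by $\rho^{-1}\sum_\Omega\|A_i\|\|A_i'\|\|B_l\|\|B'_l\|$. Then use item 2 and Cauchy–Schwarz. The transposed statement also holds.

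## B Proof of Theorem 1

Let $X=\sum_js_ju_jv_j^T$ be a compact SVD with $s_1\ge s_2\ge\cdots$. Put $g_j=\theta s_j^{p-1}$, and let $\bar A,\bar B$ have columns $\sqrt{s_j}u_j$ and $\sqrt{s_j}v_j$.

The function $\Phi$ is smooth on the manifold of matrices with the same rank as $X$. Its gradient $D$ on that manifold is the tangent projection of $\sum_jg_ju_jv_j^T-R(X)$. Thus $\tilde R=R(X)+D$ satisfies
$$\tilde Rv_j=g_ju_j,\qquad\tilde R^Tu_j=g_jv_j. \tag{11}$$
Call $X$ *admissible* if $\Phi(X)\le\ell(M)+\frac1{10}$ and $\|D\|_F(1+\|X\|_F)\le n^{-2}$.

Write $X=X_1+X_2$, where $X_1$ contains the first $r$ terms, with singular vector matrices $U_1,V_1$. Write
$$\tilde R=\Gamma+N,\qquad\Gamma=\sum_{j\le r}g_ju_jv_j^T.$$
By (11), $U_1^TN=0$ and $NV_1=0$. Set
$$\vartheta^2=\|(I-U_1U_1^T)U\|_F^2+\|(I-V_1V_1^T)V\|_F^2.$$

**Lemma 2.** *If $X$ is admissible, then $\frac12\le s_r\le s_1\le2\Lambda$, and*
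$$\|\bar A\|_{\rm row}^2,\ \|\bar B\|_{\rm row}^2\lesssim\frac1{n\theta},\qquad\|X_2\|,\ \|N\|\lesssim\delta,\qquad\|X\|_*\lesssim1,\qquad\vartheta^2\lesssim\delta^2\theta.$$

*Proof. Row norms.* By (11),
$$\sum_jg_j\bar A_{ij}^2=(\tilde RX^T)_{ii}\le\frac1\rho\sum_{l\in\Omega_i}(Y_{il}-X_{il})X_{il}+n^{-2}\le\frac1{4\rho}\sum_{l\in\Omega_i}Y_{il}^2+n^{-2}\lesssim\frac1n. \tag{12}$$
Since $g_j\ge\theta/(1+s_1)$, the squared row norms of $\bar A$, and likewise of $\bar B$, are $\lesssim(1+s_1)/(n\theta)$.

Put $\Delta=\tilde R-M+X$. By (6) and (8), $\|\Delta\|\lesssim\delta(1+s_1)$. Also $s_1\le\|X+\tilde R\|\le\Lambda+\|\Delta\|$. Hence $s_1\le2\Lambda$, $\|\Delta\|\lesssim\delta$, and the row bounds follow.

*No direction is missing.* Let $Z=X-M$ and $K=UU^TZVV^T$. The matrix $K$ has flat factors, so (8) gives
$$\tfrac1{2\rho}\|\mathcal P_\Omega Z\|_F^2\ge\langle\rho^{-1}\mathcal P_\Omega K,\,Z-K/2\rangle\ge\tfrac12\|K\|_F^2-\tilde O(\epsilon)(1+\|X\|_*).$$
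By Lemma 1(1), a lower bound of the same form holds for $\ell(X)-\ell(M)$. The penalty is at least $\theta\|X\|_*/(2\Lambda)$, which absorbs the term in $\|X\|_*$. Admissibility therefore gives $\|K\|_F\le\frac12$, and so $s_r\ge\sigma_r(U^TXV)\ge\frac12$.

Now $M+\Delta=(X_1+\Gamma)+(X_2+N)$, and the two summands have orthogonal row and column spaces. The first has $r$ singular values of size at least $\frac12$, while $\sigma_{r+1}(M+\Delta)\le\|\Delta\|$. Together with (11), this gives
$$\max\{\|X_2\|,\|N\|\}\le\|X_2+N\|\le\|\Delta\|,\qquad\|\Gamma\|\le2\theta. \tag{13}$$

*Angles and nuclear norm.* We have
$$(I-U_1U_1^T)(U\Sigma+\Delta V)=(X_2+N)(I-V_1V_1^T)V,$$
and the transposed analogue. Thus $\vartheta\le2(\|\Delta V\|_F+\|\Delta^TU\|_F)$. By (7),
$$\|(\Xi\circ X)V\|_F\le\|\Xi\|\,\|\bar A\|_{\rm row}\|\bar B\|_F\|V\|_{\rm row}\lesssim\epsilon\sqrt{\|X\|_*/\theta}.$$
The other terms of $\Delta V$ are $\tilde O(\epsilon)$, and $\Delta^TU$ is similar. Hence $\vartheta^2\lesssim\delta^2\theta\|X\|_*$. Finally,
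$$\frac{\theta\|X\|_*}{2\Lambda}\le\langle\tilde R,X\rangle\le\langle\Gamma+N,M\rangle+\langle\rho^{-1}\mathcal P_\Omega E+D,Z\rangle\lesssim\theta+\vartheta^2+\epsilon\|X\|_*.$$
The last two terms are $\tilde O(\delta\theta)\|X\|_*$, so $\|X\|_*\lesssim1$. ∎

Let $\hat X$ minimize $\Phi$ over matrices of rank at most $r$. It exists by coercivity, has $D=0$, and satisfies $\Phi(\hat X)\le\Phi(M)\le\ell(M)+\tilde O(\theta)$. It is therefore admissible, and has rank $r$ by Lemma 2. Hats denote the objects associated with it.

**Lemma 3.** *$\|\hat N\|\lesssim\epsilon$ and $\|\hat X-M\|\le3\theta$.*

*Proof.* We drop the hats. By (13), it suffices to prove $\|\Delta\|\lesssim\epsilon$.

The left side of (12) is nonnegative and $D=0$. So on each $\Omega_i$, both $X_i$ and $Y_i-X_i$ have norm at most that of $Y_i$. In particular every row of $R$ has norm $\lesssim\epsilon$, and so does every column.

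Write $\bar B=VV^T\bar B+B^\perp$. Lemma 2 gives $\|B^\perp\|_F^2\lesssim\theta$. Let $\mathcal I$ be the set of rows $i$ with $\|\sum_l\Xi_{il}(B^\perp_l)^TV_l\|_F>\frac18$. Summing squares,
$$|\mathcal I|\le64\|\Xi\|^2\|B^\perp\|_F^2\|V\|_{\rm row}^2\lesssim n\epsilon^2\theta=\theta/\rho.$$

For $i\notin\mathcal I$, consider the $r\times r$ matrix $\rho^{-1}\sum_{l\in\Omega_i}\bar B_l^TV_l$. By Lemma 1(3), it is within $\frac18+\tilde O(\epsilon)$ of $\bar B^TV$, so its singular values are at least $\frac12$. Multiplying it on the left by $\bar A_i$ gives $\rho^{-1}\sum_{l\in\Omega_i}X_{il}V_l$, which has norm $\lesssim n^{-1/2}$ by the previous bound on $X_i$. Thus $\bar A$ is flat outside $\mathcal I$. Define $\mathcal J$ in the same way for $\bar B$.

On $\mathcal I^c\times\mathcal J^c$, equations (6) and (8) bound $\Delta$ by $\tilde O(\epsilon)$. On the rows in $\mathcal I$, both $M$ and $X$ have squared Frobenius norm $\lesssim|\mathcal I|/(n\theta)\lesssim\epsilon^2$.

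It remains to bound $R$ on those rows. We use a decomposition of the kind in [18]. By Lemma 1(4), every subgraph of $\Omega\cap(\mathcal I\times[n])$ has a vertex of degree at most $k$, for some $k\lesssim1$. Remove such vertices successively, assigning each edge to the endpoint removed first. This splits the submatrix of $R$ into a part with at most $k$ entries per row and a part with at most $k$ entries per column.

For the first part $R'$, Cauchy–Schwarz gives
$$\|R'x\|^2\le k\sum_{i,l}R_{il}^2x_l^2\lesssim\epsilon^2\|x\|^2.$$
The second part is symmetric, and the columns in $\mathcal J$ are treated in the same way. ∎

**Lemma 4.** *Every admissible $X$ satisfies $\|X-\hat X\|_F\lesssim\|D\|_F/\theta$.*

*Proof.* Put $Z=X-\hat X$ and
$$L=\rho^{-1}\|\mathcal P_\Omega Z\|_F^2,\qquad\phi^2=\|(I-\hat U\hat U^T)U_1\|_F^2+\|(I-\hat V\hat V^T)V_1\|_F^2,$$
$$\psi=L+\phi^2+\|X_2\|_*.$$
Lemma 2, applied to $X$ and $\hat X$, gives $\phi^2\lesssim\delta^2\theta$.

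*Step 1: $\psi$ controls the distance.* Let $c=\|U^TZV\|_F$. Consider $K=UCV^T$ with $\|C\|_F=1$. Then (8) gives $\|\Xi\circ K\|\lesssim\epsilon$ and $\rho^{-1}\|\mathcal P_\Omega K\|_F^2\le2$. Writing $K=\rho^{-1}\mathcal P_\Omega K-\Xi\circ K$ and maximizing $\langle Z,K\rangle$, we obtain
$$c\le\sqrt{2L}+\tilde O(\epsilon)\|Z\|_*.$$
Here $\|Z\|_*\lesssim\|Z\|_F+\|X_2\|_*$. Splitting $Z$ into blocks relative to $\hat U,\hat V$ gives $\|Z\|_F\lesssim c+\delta\|Z\|_F+\phi+\|X_2\|_F$. Since $\|X_2\|_*\lesssim1$, we conclude that
$$\|Z\|_F^2\lesssim\psi,\qquad c^2\le4L+\tilde O(\delta)\psi. \tag{14}$$

*Step 2: an identity.* Expanding $L=\langle R(\hat X)-R(X),Z\rangle$ gives
$$L+\langle\Gamma-\hat\Gamma,X_1-\hat X\rangle+\theta\sum_{j>r}s_j^p=\langle\hat\Gamma,X_2\rangle+\langle\hat N,X\rangle+\langle N,\hat X\rangle+\langle D,Z\rangle. \tag{15}$$

*Step 3: the left side.* The last term is at least $\theta\|X_2\|_*$, because $s_j\le1$ for $j>r$. For $j,k\le r$, put
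$$x_{jk}=\langle u_j,\hat u_k\rangle,\qquad y_{jk}=\langle v_j,\hat v_k\rangle,\qquad w_{jk}=(x_{jk}^2+y_{jk}^2)/2.$$
The row and column sums of $w$ are at most one, and its total is $r-\phi^2/2$. Using $x_{jk}y_{jk}\le w_{jk}$ and $s_j,\hat s_k\ge\frac12$,
$$\begin{aligned}\theta^{-1}\langle\Gamma-\hat\Gamma,X_1-\hat X\rangle&\ge\tfrac12\phi^2+\sum w_{jk}(s_j^{p-1}-\hat s_k^{p-1})(s_j-\hat s_k)\\&\ge\tfrac12\phi^2-4\sum w_{jk}(s_j-\hat s_k)^2.\end{aligned}$$
The entries of $U_1^TZ\hat V$ and $\hat U^TZV_1$ are $s_jy_{jk}-\hat s_kx_{jk}$ and $s_jx_{jk}-\hat s_ky_{jk}$. Their squares add up to at least $2w_{jk}(s_j-\hat s_k)^2$. Both matrices have Frobenius norm at most $c+\tilde O(\delta)\|Z\|_F$. By (14), the left side of (15) is at least
$$(1-32\theta)L+\tfrac\theta2\phi^2+\theta\|X_2\|_*-\tilde O(\delta\theta)\psi.$$

*Step 4: the right side.* We have $\langle\hat\Gamma,X_2\rangle\le2\theta\phi\|X_2\|_*$. By Lemma 3, $\langle\hat N,X\rangle\lesssim\epsilon(\phi^2+\|X_2\|_*)$. Both bounds are $\tilde O(\delta\theta)\psi$.

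Let $K=(I-U_1U_1^T)\hat X(I-V_1V_1^T)$. Then
$$\langle N,\hat X\rangle=\langle R(\hat X),K\rangle-\rho^{-1}\langle\mathcal P_\Omega Z,K\rangle+\langle D,K\rangle.$$
By Lemma 2, $K$ has two factors with Frobenius norms $\lesssim\phi$ and squared row norms $\lesssim1/(n\theta)$. The first term is thus at most $(2\theta\phi+\|\hat N\|)\|K\|_*\lesssim\delta\theta\phi^2$. By (9),
$$\rho^{-1}\|\mathcal P_\Omega K\|_F^2\lesssim\phi^4+\epsilon^2\phi^2/\theta\lesssim\delta^2\theta\phi^2,$$
so the second term is at most $L/2+\tilde O(\delta\theta)\phi^2$. The terms containing $D$ are $\lesssim\|D\|_F\sqrt\psi$.

Steps 3 and 4 give $\theta\psi\lesssim\|D\|_F\sqrt\psi$. Now use (14). ∎

**Lemma 5.** *Suppose all columns of $A$ are nonzero, $\nabla F(A,B)=0$ and $\nabla^2F(A,B)\succeq0$. Then $(A,B)$ has the form (5), and $X=AB^T$ has $D=0$ and $\Phi(X)=F(A,B)$.*

*Proof.* The orthogonality phenomenon appears in [4]; we include an argument. Stationarity reads $Rb_j=\gamma\|a_j\|^{q-2}a_j$ and $R^Ta_j=\lambda b_j$. Let $u_j,v_j$ be the normalized columns and $s_j=\|a_j\|\|b_j\|$. Then $\gamma\|a_j\|^q=\lambda\|b_j\|^2=\theta s_j^p$, and (11) holds with $R$ in place of $\tilde R$.

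Pairs with different $s_j$ belong to different singular values of $R$, so they are orthogonal. If $s_j=s_k$, rotate columns $j,k$ through an angle $t$ in both factors. This preserves $AB^T$ and $\|B\|_F$. With $x=\langle u_j,u_k\rangle$, the remaining penalty on the two columns is proportional to
$$(1+x\sin2t)^{q/2}+(1-x\sin2t)^{q/2}.$$
Its second derivative at zero is negative unless $x=0$. Hence $x=0$, and $\langle v_j,v_k\rangle=0$ by (11). ∎

*Proof of Theorem 1.* A global minimizer of $\Phi$ is admissible with $D=0$. Lemmas 3 and 4 give (a).

At a local minimizer of $F$, $a_j=0$ forces $b_j=0$, and Lemma 5 applies to the other columns. Under (3), Lemma 4 gives $AB^T=\hat X$ and $F=\Phi(\hat X)$. Global minimizers of $F$ exist by coercivity. They satisfy (3), by comparison with the factorization (5) of $\hat X$. This proves (b). ∎

## C Proof of Theorem 2

Write $W=\binom AB$. The halving rule keeps $\eta$ at most half the reciprocal of the block Lipschitz constant. So each block update lowers $F$ by at least $1/(4\eta)$ times its squared length, and deletion does not raise $F$. The iterates are therefore bounded, and there are finitely many halvings and deletions.

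After the last of these, the iteration is standard PALM. By [2, Theorem 1], a bounded PALM sequence for a semialgebraic objective, with a smooth coupling term and step sizes as here, converges to a critical point $W^*$.

No remaining column has $a_j^*=0$. Otherwise step 3 gives $b_j^*=0$, so $\tilde a_j\to0$ and the column would be deleted. Thus $F$, restricted to the remaining columns, is smooth near $W^*$.

By Lemmas 4 and 5, it suffices to show that the starts for which $\mathcal H=\nabla^2F(W^*)$ has a negative eigenvalue form a null set. We adapt the argument of [19].

*Null sets have null preimages.* Fix the step sizes and the deleted columns, for which there are countably many choices. For fixed $B$, the map $A\mapsto\tilde A$ is affine and invertible, and the same holds for step 3 with fixed $A$. Deletion is a coordinate projection. On a surviving column, the proximal map has the smooth inverse
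$$a\mapsto(1+h)a,\qquad h=\eta\gamma\|a\|^{q-2}. \tag{16}$$
By Fubini's theorem, null sets have null preimages under any finite number of iterations.

*The iteration is locally a diffeomorphism.* Comparing a nonzero proximal output with zero gives $(1-q)h\le q/2$. So the Jacobian of (16) is positive definite at $a_j^*$. Any run that stays near $W^*$ then follows a smooth local diffeomorphism $\Psi$, obtained by solving the proximal problems locally. Near $W^*$, the descent property and the update equations give
$$F(\Psi W)\le F(W)-c\|\Psi W-W\|_F^2,\qquad\|\nabla F(W)\|_F\le C\|\Psi W-W\|_F.$$
The constants in this section may depend on $W^*$.

*Saddles are unstable.* Let $J$ be the Jacobian of $\Psi$ at $W^*$, and let $k(x)=\frac12\langle x,\mathcal Hx\rangle$. Rescaling the last two inequalities around $W^*$ gives
$$k(Jx)\le k(x)-c'\|\mathcal Hx\|^2\le k(x)-c''|k(x)|.$$
If $k(x)<0$, then $J^tx$ grows exponentially. So $J$ has an eigenvalue of modulus greater than one.

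The center-stable manifold theorem [20, Theorem III.7] now provides a neighborhood of $W^*$ in which all points whose forward orbits stay in the neighborhood lie on a submanifold of positive codimension. Countably many such neighborhoods cover all these saddles, for all step sizes and column sets. Taking preimages finishes the proof. ∎

## D Proof of Theorem 3

Put $\beta=\delta/\sqrt d$ and $T=\delta t_*\lesssim1$. By (4), $\gamma\beta^{q-2}\le\delta$. Following the symmetrization in [21], define
$$O_\pm=\frac1{\sqrt2}\binom U{\pm V},\qquad P=O_+^TW,\qquad Q=W-O_+P,\qquad S=\Sigma-\tfrac12PP^T.$$
Let $\Pi=O_+O_+^T$ and $\Pi^\perp=I-\Pi$. Set $f(W)=\ell(AB^T)$ and $f_0(W)=\frac12\|M-AB^T\|_F^2$. With $\operatorname{dil}(R)=\begin{pmatrix}0&R\\R^T&0\end{pmatrix}$, we have $-\nabla f(W)=\operatorname{dil}(R)W$ and
$$\nabla^2f(W)[H,H]=\rho^{-1}\|\mathcal P_\Omega(H_AB^T+AH_B^T)\|_F^2-\langle H,\operatorname{dil}(R)H\rangle. \tag{17}$$
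The same formulas hold for $f_0$, with full sampling and $R=M-AB^T$. Note that
$$\operatorname{dil}(USV^T)=O_+SO_+^T-O_-SO_-^T. \tag{18}$$

On the subspace $Q=0$ we have $-\nabla f_0=O_+SP$, which lies in that subspace. Hence the symmetric operator $\nabla^2f_0(\Pi W)$ commutes with $\Pi$. By (17) and (18), its spectrum on the range of $\Pi^\perp$ is bounded below by $\min\{0,\lambda_{\min}(S)\}$.

Call a start *regular* if its rows have norm at most $n^{-1/2}$ and every column $w=\binom ab$ satisfies
$$\|w\|\le2\beta,\qquad\|(I-UU^T)a\|\ge\beta/\Lambda,\qquad\|O_-^Tw\|\le\delta\beta.$$
Since $n\ge\rho n\ge\delta^{-8}$, Gaussian tail bounds show that the start is regular with probability at least $1-n^{-10}$. In Lemmas 6–8, starts are regular and times are at most $t_*$. A superscript $+$ denotes the next iterate.

**Lemma 6.** *All iterates are flat, and $\eta=\delta$ is never halved.*

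*Proof.* Let $x$ and $y$ be the restrictions of $(AB^T)_i$ and $Y_i$ to $\Omega_i$. The step size rule gives
$$\|\tilde A_i\|^2\le\|A_i\|^2+\frac\eta\rho\big(2\langle y-x,x\rangle+\|y-x\|^2\big)=\|A_i\|^2+\frac\eta\rho\big(\|y\|^2-\|x\|^2\big).$$
The increase is $\lesssim\delta/n$. The proximal step multiplies each column by a number in $[0,1]$. The same reasoning applies to $B$, and summing over $t_*$ steps proves flatness. By Lemma 1(2), the quantities tested in the halving rule are then $\tilde O(\delta)$. ∎

By (6) and (8), flat factors satisfy $R=M-AB^T+\tilde O(\epsilon)$.

**Lemma 7.** *No column is deleted, $\|Q\|_F\lesssim\delta$, and $S\succeq-\tilde O(\delta)I$. Moreover,*
$$W^+=W-\eta\nabla f(W)+\eta\,\mathcal E(W), \tag{19}$$
*where $\|\mathcal E(W)-\mathcal E(W')\|_F\lesssim\delta\|W-W'\|_F$ for iterates $W,W'$ of any two regular starts.*

*Proof.* We argue by induction. Assume that, up to the current time,
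$$\|Q\|_F\le\sqrt\delta,\qquad S\succeq-\sqrt\delta I,\qquad\|a_j\|\ge\frac{\beta+\|w_j\|}{10\Lambda}\quad\text{for all }j. \tag{20}$$
These hold initially. The one-step estimates below use only (20) and Lemma 6, so their constants do not grow with time.

*The remainder.* We have $\|\tilde a_j-a_j\|\lesssim\delta\|a_j\|$. Comparing the proximal output with $\tilde a_j$ gives
$$\|a_j^+-\tilde a_j\|^2\le2\eta\gamma\|\tilde a_j\|^q/q\lesssim\delta^2\|\tilde a_j\|^2.$$
So the column survives, and
$$a_j^+=\tilde a_j-\eta\gamma\|a_j^+\|^{q-2}a_j^+,\qquad\gamma\|a_j^+\|^{q-2}\lesssim\delta.$$
The map $a\mapsto\|a\|^{q-2}a$ is $s^{q-2}$-Lipschitz on $\{\|a\|\ge s\}$. With (10), this shows that $J=(A^+-A)/\eta$ is flat and $\tilde O(1)$-Lipschitz as a function of $W$. It also shows that the $A$-block of $\mathcal E$ is $\tilde O(\delta)$-Lipschitz.

The $B$-block of $\mathcal E$ is
$$R(A^+B^T)^TA^+-R(AB^T)^TA-\lambda B^+.$$
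Substitute $A^+=A+\eta J$. Every term carries a factor $\eta$ or $\lambda$, so (10) makes this block $\tilde O(\delta)$-Lipschitz too. The same expansion and (8) show that column $j$ of $\mathcal E$ has norm $\lesssim\delta\|w_j\|$.

*The matrix $Q$.* Taylor expansion gives $\Pi^\perp\nabla f_0(W)=\nabla^2f_0(\Pi W)Q+\tilde O(\|Q\|_F^2)$ in Frobenius norm. Therefore
$$\|Q^+\|_F\le(1+\eta\sqrt\delta)\|Q\|_F+\eta\tilde O(\delta).$$
Since $\|Q_0\|_F\le2\delta$ and $T\sqrt\delta\le1$, summation gives $\|Q\|_F\lesssim\delta$ up to the next time. Hence $R=USV^T+\tilde O(\delta)$, and each column obeys
$$w^+=w+\eta(O_+SO_+^T-O_-SO_-^T)w+\eta\tilde O(\delta)\|w\|. \tag{21}$$

*The matrix $S$.* By (21), $P^+=(I+\eta S)P+\eta\tilde O(\delta)$. With $G=\frac12PP^T\succeq0$, this gives
$$S^+=(I-\eta G)S(I-\eta G)+\eta\tilde O(\delta).$$
Since $\|I-\eta G\|\le1$ and $S_0\succeq0$, summation gives $S\succeq-\tilde O(\delta)I$.

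*The columns.* Write $w_t=O_+x_t+O_-y_t+z_t$, with $z_t$ orthogonal to $O_\pm$. Put $h_t=\beta+\max_{s\le t}\|w_s\|$. Summing (21) shows that, for $s\le t$,
$$\|x_s\|\le\|x_t\|+\tilde O(\delta)h_t,\qquad\|y_s\|+\|z_s-z_0\|\lesssim\delta h_t.$$
Thus $h_t\le2\|x_t\|+4\beta$. Since $U^Ta_t=(x_t+y_t)/\sqrt2$,
$$\|a_t\|\ge\max\{\|x_t\|/\sqrt2,\ \beta/\Lambda\}-\tilde O(\delta)h_t\ge h_t/(10\Lambda).$$
This restores (20) at the next time. ∎

**Lemma 8.** *For two regular starts, at each time and in Frobenius norm,*
$$P^+-P'^+=P-P'+\eta(SP-S'P')+\eta\tilde O(\delta)\|W-W'\|_F,$$
$$\|Q^+-Q'^+\|_F\le\|Q-Q'\|_F+\eta\tilde O(\delta)\|W-W'\|_F.$$

*Proof.* Every point $\bar W$ between $W$ and $W'$ is flat and has $\|Q\|_F\lesssim\delta$. It also has $S\succeq-\tilde O(\delta)I$, because $P\mapsto PP^T$ is matrix convex. By (10), $\|\nabla^2f(\bar W)\|\lesssim1$.

A matrix $H=\Pi H$ of unit Frobenius norm is flat. Applying (8) to $H_A\bar B^T$ and $\bar AH_B^T$ in the bilinear version of (17), where $\bar A,\bar B$ are now the blocks of $\bar W$, gives
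$$\|(\nabla^2f(\bar W)-\nabla^2f_0(\bar W))H\|_F\lesssim\epsilon.$$
Also $\nabla^2f_0(\bar W)=\nabla^2f_0(\Pi\bar W)+\tilde O(\delta)$. By symmetry of the Hessians,
$$\Pi\nabla^2f(\bar W)=\nabla^2f_0(\Pi\bar W)\Pi+\tilde O(\delta).$$
In particular the off-diagonal blocks of $\nabla^2f(\bar W)$ are $\tilde O(\delta)$.

For the remaining block, drop the nonnegative first term in (17) and use (18). This gives $\Pi^\perp\nabla^2f(\bar W)\Pi^\perp\succeq-\tilde O(\delta)I$. Integrating along the segment and applying (19) proves both claims. ∎

**Lemma 9.** *The probability that the start is regular and $\operatorname{tr}S_t>\frac1{10}$ for all $t<t_*$ is at most $e^{-d}$.*

*Proof.* Condition on $Q_0$. The matrix $P_0\in\mathbb R^{r\times d}$ is independent of $Q_0$, and its density is at most $(\sqrt n/\beta)^{rd}\le n^{3rd/2}$. Let $\mathcal B$ be the set of $P_0$ for which the event occurs. Distances below are Frobenius distances.

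*Step 1: partition by history.* Put $\omega=e^{-2\Lambda T}$. The entries of $S_t$ lie in $[-\Lambda,\Lambda]$. Record each of them to precision $\delta\omega/r$, for all $t<t_*$. This divides $\mathcal B$ into classes. The logarithm of their number is at most
$$t_*r^2\log\frac{3\Lambda^2}{\delta\omega}\lesssim\delta^{-1}\log(1/\delta),$$
which is less than $\delta^{-2}\le d$.

Fix a class, and let $(\bar S_t)$ be the history of one member. Choose a maximal $\omega$-separated subset $\mathcal N$ of the class.

*Step 2: the motion is nearly linear on $\mathcal N$.* For two distinct members, let $x_t=P_t-P'_t$ and $y_t=Q_t-Q_t'$. Then $y_0=0$ and $\|x_0\|_F\ge\omega$. Lemma 8 gives
$$\|x_{t+1}-(I+\eta\bar S_t)x_t\|_F\lesssim\eta\delta\,(\|x_t\|_F+\|y_t\|_F+\omega). \tag{22}$$
We claim that
$$\|y_t\|_F\le\|x_t\|_F\qquad\text{and}\qquad\|x_t\|_F\ge\tfrac12\max_{s\le t}\|x_s\|_F.$$
Suppose these hold through time $t$. Since $\bar S_s\succeq-\tilde O(\delta)I$, equation (22) gives $\|x_{s+1}\|_F\ge(1-\eta\tilde O(\delta))\|x_s\|_F$ for all $s\le t$. Multiplying these bounds proves the second claim at time $t+1$. Summing the second estimate of Lemma 8 gives $\|y_{t+1}\|_F\lesssim\delta\max_{s\le t}\|x_s\|_F$, which proves the first.

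Consequently, on the time-$t$ image of $\mathcal N$, the assignment
$$P_t\longmapsto P_{t+1}-(I+\eta\bar S_t)P_t$$
is well defined and $\eta\delta'$-Lipschitz, with $\delta'\lesssim\delta$. By Kirszbraun's theorem, it extends to a map $e_t$ on $\mathbb R^{r\times d}$ with the same Lipschitz constant.

*Step 3: volume grows.* Let $\Psi_t(P)=(I+\eta\bar S_t)P+e_t(P)$. This map is injective and $(1+2\eta\Lambda)$-Lipschitz. It is the composition of multiplication by $I+\eta\bar S_t$ with a map that multiplies all distances by at least $1-2\eta\delta'$. So it multiplies volumes by at least
$$\det(I+\eta\bar S_t)^d(1-2\eta\delta')^{rd}\ge\exp\big(\eta d(\operatorname{tr}\bar S_t-\tilde O(\delta))\big)\ge e^{\eta d/11}.$$

Apply $\Psi_{t_*-1}\circ\cdots\circ\Psi_0$ to the disjoint balls of radius $\omega/2$ around the points of $\mathcal N$. The images are disjoint, and have diameter at most $\omega e^{2\Lambda T}=1$. Each contains an actual iterate $P_{t_*}$, whose norm is at most $2\Lambda$ by Lemma 7. So all the images lie in the ball of radius $3\Lambda$, whose volume is at most $(6\Lambda)^{rd}$.

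The balls of radius $\omega$ around $\mathcal N$ cover the class. Hence the class has volume at most $(12\Lambda)^{rd}e^{-dT/11}$.

*Step 4: sum over classes.* Using $12\Lambda\le n$, $r\log n\le\Lambda^2$ and $T\ge100\Lambda^2$, the probability is at most
$$e^d\,n^{5rd/2}\,e^{-9\Lambda^2d}\le e^{-d}.\qquad∎$$

*Proof of Theorem 3.* Outside an event of probability $2n^{-10}$, the start is regular and some $t<t_*$ has $\operatorname{tr}S_t\le\frac1{10}$. At that time Lemma 7 gives $\|AB^T-M\|_F\le\frac1{10}+\tilde O(\delta)$. The factors are flat, so Lemma 1(1) and (8) give
$$\ell(AB^T)-\ell(M)\le\tfrac12\|AB^T-M\|_F^2+\tilde O(\epsilon)\le\tfrac1{100}.$$
By Hölder's inequality and (4), the penalty is at most
$$\frac\gamma qd^{1-q/2}\|A\|_F^q+\frac\lambda2\|B\|_F^2\lesssim\delta^3.$$
So (3) holds. The start has a density and $\theta\le\delta$, so Theorem 2 applies. ∎

## E Proofs for Section 4

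*Proof of Corollary 1.* Conditions (4) are compatible exactly when $\epsilon/\delta\le\delta^3d^{p-1}$. For $q=1$ and the stated width, Lemma 1(2) gives $\delta^{-2}\le d\le\rho n$, and clearly $d\le m$. The compatibility condition then follows from $(\rho n)^{1/3}\ge\delta^{-8}$. Finally, Theorem 1(a) gives $\|\hat X-M\|_F^2\le18r\theta^2$, and $|\Omega|\le2\rho n^2$. ∎

*Proof of Theorem 4.* Refactoring increases neither the number of columns nor $F$, by (2). So (3) persists after time $t_*$. Conditions (4) imply $\gamma,\lambda\ge n^{-C}$. Then (3) bounds $\|W\|_F$, $\|R\|$ and $1/\eta$ by $n^C$.

At most $d$ iterations delete a column. Consider any other iteration, starting from a refactored $W$ with product $X$, and let $h=\|W^+-W\|_F$. It lowers $F$ by at least $h^2/4$. We claim that
$$\Phi(X)-\Phi(\hat X)\le n^Ch^2. \tag{23}$$
For any fixed $C'$, this is immediate when $h>n^{-C'}$, after enlarging $C$. So let $h\le n^{-C'}$ with $C'$ large. The update equation
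$$Rb_j=\gamma\|a_j^+\|^{q-2}a_j^++(a_j^+-a_j)/\eta$$
has a first term of norm at least $n^{-C}$ on the right. Hence $\|b_j\|\ge n^{-C}$. By (5), $\|a_j\|$ and $s_j$ have inverse-polynomial lower bounds too.

The update equations now give $\|\nabla F(W)\|_F\le n^Ch$, and therefore $\|D\|_F\le n^Ch$. So $X$ is admissible, and Lemma 4 gives $\|X-\hat X\|_F\le n^Ch$. The lower bound on the $s_j$ forces $X$ to have rank $r$.

On the rank-$r$ manifold near $\hat X$, the nonzero singular values lie in $[\frac14,3\Lambda]$, so the second derivatives of $\Phi$ are at most $n^C$. Its gradient vanishes at $\hat X$, and (23) follows.

Thus all but $d$ of these iterations multiply $F-\min F$ by at most $1-n^{-C}$. ∎
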